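# The Finite Model Theory of Bayesian Networks: Arity Profiles and the Subword Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Cozman and Mauá showed that Bayesian network specifications capture PP when their definitions are first-order, and $\mathsf{PP}^{\mathsf{NP}}$ when one definition is existential second-order. We determine how far the arities used by such specifications can be reduced. The *profile* of a specification records the largest arity of its hidden random predicates and the sequence of arities quantified by its second-order definitions. We prove that, over all finite input vocabularies, one profile can be simulated by another if and only if the hidden arity does not decrease and the first sequence embeds in the second in Higman's subword order. The lower bounds need no complexity assumption, and they survive built-in relations and nested second-order quantifiers. The separating vocabulary depends on the two profiles; the same classification over one fixed vocabulary would imply $\mathsf{PP}\neq\mathsf{PSPACE}$.

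## 1 Introduction

A relational Bayesian network specification tosses coins for some predicates and defines the others by formulas. Cozman and Mauá [2018] proved that first-order definitions capture PP, and that one existential second-order definition raises this to $\mathsf{PP}^{\mathsf{NP}}$. They then considered specifications with several such definitions. None of these results limits the arity of the auxiliary predicates.

Arity, however, governs the cost of a model. On a domain of size $n$, a random predicate of arity $a$ needs $n^a$ coins, and a quantified one needs a search through $2^{n^a}$ relations. One would therefore like to exchange resources. Can a definition that quantifies over binary relations always be replaced by a hundred that quantify over sets? Can two monadic definitions always be merged into one of arity a hundred? Can a cheap search followed by an expensive one be rearranged so that the expensive one comes first?

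We show that every exchange of this kind fails. Theorem 1 decides, for any two profiles, whether the first can be simulated by the second, and the only simulations are those visible in the syntax. This holds although the simulating specification may use any number of first-order definitions, of any arity and quantifier depth, and may condition on arbitrarily unlikely events.

The closest earlier results concern logic without probabilities. Ajtai [1983] proved that the parity of a relation of arity $c+1$ is not expressible by existential quantification of arity $c$; like ours, his vocabulary grows with the fragment to be defeated. Makowsky and Pnueli [1996] showed that second-order logic gains power when arity and alternation are both increased. The monadic alternation hierarchy is strict [Matz *et al.*, 2002], also under first-order closure [Matz, 1998]. These results do not compare one resource with another. Parity even suggests that they can be exchanged: given an order, $k$ definitions of arity $c$ compute the parity of a relation of arity $kc$. Classifications by embedding are known for *first-order* prefixes [Rosen, 2005]. We know of none for second-order arities, and we obtain one as Corollary 1.

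Section 2 defines profiles and states the classification, and Section 3 collects tools from circuit complexity. Sections 4 and 5 prove the lower bounds for hidden predicates and for second-order definitions. Section 6 explains why the vocabulary is allowed to vary.

## 2 Specifying Bayesian Networks with Bounded Arities

### 2.1 Preliminaries

We use the framework of Cozman and Mauá [2018]. A *specification* is a directed acyclic graph of predicates. Each root $r$ has an assessment $\mathbb P(r(\bar x)=1)=\alpha$ with $\alpha$ rational. Each other node $s$ has a definition $s(\bar x)\Leftrightarrow\phi(\bar x)$ in terms of its parents. The formula $\phi$ is either first-order or of the form $\exists R_1\dots\exists R_j\,\psi$ with $\psi$ first-order. In the second case its *quantifier arity* is the largest arity of an $R_i$, which we may assume positive. On a finite domain, the groundings of the roots are independent and determine all other groundings.

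Some nodes form the *input vocabulary* $\mathcal V$, and roots outside $\mathcal V$ are *hidden*. A finite $\mathcal V$-structure supplies a domain and evidence $\mathbf E$ on all groundings of $\mathcal V$. There are two distinguished nullary nodes $A$ and $B$. The structure is *accepted* when $\mathbb P(A=1\mid B=1,\mathbf E)$ is defined and exceeds $1/2$, that is, when
$$\mathbb P(A=1,B=1,\mathbf E)-\mathbb P(A=0,B=1,\mathbf E)>0. \tag{1}$$

### 2.2 Profiles

Let $\mathbf a=a_1\dots a_k$ and $\mathbf b=b_1\dots b_\ell$ be words of positive integers, and let $\varepsilon$ be the empty word. Write $\mathbf a\preceq\mathbf b$ if there are $j_1<\dots<j_k$ with $a_i\le b_{j_i}$ for all $i$. This is the subword order of Higman [1952].

A specification has *profile* $(a_0;\mathbf a)$, where $a_0\ge0$, if

1. its hidden roots have arity at most $a_0$, and
2. in some topological order, the quantifier arities of its second-order definitions form a word $\preceq\mathbf a$.

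Let $\mathrm{BN}(a_0;\mathbf a)$ consist of the classes of structures, over all finite input vocabularies, accepted by such specifications.

For example, take an input predicate $\mathsf{edge}$ and let
$$\mathbb P(\mathsf{up}(x,y)=1)=0.9,\qquad \mathsf{live}(x,y)\Leftrightarrow\mathsf{edge}(x,y)\wedge\mathsf{up}(x,y),$$
$$\mathsf{cut}(x,y)\Leftrightarrow\exists R\,\big(R(x)\wedge\neg R(y)\wedge\forall u\forall v\,(R(u)\wedge\mathsf{live}(u,v)\Rightarrow R(v))\big).$$
This model of link failures has profile $(2;1)$.

### 2.3 Nested Quantifiers

A later definition cannot bind a predicate that occurs inside an earlier one. This affects Theorem 4 of Cozman and Mauá [2018], which asserts that $k$ existential definitions capture $\mathsf{PP}^{\Sigma_k^p}$. Given the roots, all remaining groundings can be evaluated in topological order with polynomially many NP queries. After clearing denominators, the left side of (1) is thus the number of accepting paths minus the number of rejecting paths of a polynomial-time machine with an NP oracle. Hence any number of existential definitions stays within $\mathsf{PP}^{\mathsf{NP}}$, and that theorem, read literally, would give $\mathsf{PP}^{\Sigma_k^p}=\mathsf{PP}^{\mathsf{NP}}$. Its argument needs nested quantifiers. We cover both readings.

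Let $\mathrm{SO}(\varepsilon)$ be first-order logic. Let $\mathrm{SO}(\mathbf b\,c)$ be the closure, under connectives and first-order quantifiers, of the formulas $\exists\bar R\,\psi$, where $\psi\in\mathrm{SO}(\mathbf b)$ and $\bar R$ is a possibly empty list of predicates of arity at most $c$. The predicates $\bar R$ may occur anywhere in $\psi$.

A *nested specification* of profile $(b_0;\mathbf b)$ has hidden roots of arity at most $b_0$, and each of its other nodes is definable from the roots in $\mathrm{SO}(\mathbf b)$. Denote the accepted classes by $\mathrm{NBN}(b_0;\mathbf b)$. Substituting definitions into one another shows that $\mathrm{BN}(b_0;\mathbf b)\subseteq\mathrm{NBN}(b_0;\mathbf b)$.

We can now state the classification.

**Theorem 1.** *For any profiles $(a_0;\mathbf a)$ and $(b_0;\mathbf b)$, with classes taken over all finite input vocabularies, the following are equivalent:*

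1. *$a_0\le b_0$ and $\mathbf a\preceq\mathbf b$;*
2. $\mathrm{BN}(a_0;\mathbf a)\subseteq\mathrm{BN}(b_0;\mathbf b)$;
3. $\mathrm{NBN}(a_0;\mathbf a)\subseteq\mathrm{NBN}(b_0;\mathbf b)$;
4. $\mathrm{BN}(a_0;\mathbf a)\subseteq\mathrm{NBN}(b_0;\mathbf b)$.

*The equivalence persists if the specifications on the right may use arbitrary built-in relations and real probabilities.*

By the definitions, item 1 implies items 2 and 3, and each of these implies item 4. Theorems 2 and 3 will show that item 4 implies item 1.

## 3 A Bit of Circuit Complexity

Throughout, $n$ is a power of 16, sufficiently large in terms of all fixed words, exponents and specifications. Logarithms are binary, and $L=(\log n)^2$.

**Trees and Restrictions.** For a Boolean function $f$, let $\mathrm{DT}(f)$ be its decision-tree depth and $\deg f$ the degree of its real multilinear polynomial, so that $\deg f\le\mathrm{DT}(f)$. A *projection* replaces each variable by a constant or a variable. It increases neither measure.

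For a set $T$ of variables and an assignment $x$, the function $f|_{T,x}$ leaves $T$ free and fixes the other variables according to $x$. In a *$p$-random restriction*, $x$ is uniform and $T$ independently contains each variable with probability $p$.

We use three published facts and an elementary one.

**(F1)** There is an absolute constant $\gamma$ with the following property [Håstad, 2014]. Apply a $p$-random restriction to $M$ DNFs of width at most $v$. Except with probability $M(\gamma pv)^r$, there is a single decision tree of depth at most $r$ at each leaf of which all the restricted DNFs have decision-tree depth at most $\lceil\log 2M\rceil$.

**(F2)** Every Boolean function satisfies $\mathrm{DT}(f)\le2(\deg f)^4$. This is due to Nisan and Smolensky; see [Buhrman and de Wolf, 2002].

**(F3)** Say that a real function *sign-represents* $f$ if it is positive exactly where $f=1$. A polynomial that sign-represents the parity of $M$ variables has degree at least $M$. The same holds for $\mathrm{MP}_M=\bigwedge_{i\le M}\bigvee_{j\le4M^2}x_{ij}$ [Minsky and Papert, 1969].

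**(F4)** Suppose $\mathrm{DT}(f)\le t$, and fix $x$ and $j\geq 1$. There is a list of at most $(2t)^j$ sets of $j$ variables such that, whenever $\mathrm{DT}(f|_{T,x})\ge j$, some listed set lies in $T$.

To see (F4), choose $j$ depths and $j$ answers. Follow the tree, using these answers at the chosen depths and $x$ elsewhere, and list the variables met at the chosen depths. The first $j$ free variables on any path of the restricted tree arise in this way.

**Grounding.** For a word $\mathbf w$ of nonnegative integers, define classes $\mathcal F(t;\mathbf w)$ of Boolean functions as follows.

- $\mathcal F(t;\varepsilon)$ consists of the functions with $\mathrm{DT}\le t$.
- $\mathcal F(t;\mathbf w\,c)$ consists of the disjunctions of at most $2^{Ln^c}$ members of $\mathcal F(t;\mathbf w)$, and their negations.

These classes are closed under projections, and $\mathcal F(t;\mathbf w)\subseteq\mathcal F(t;\mathbf w\,c)$. We put $\max\varepsilon=0$.

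**Lemma 1.** *Fix a nested specification of profile $(b_0;\mathbf b)$, possibly with built-in relations and real probabilities. There is a word $\mathbf w$, obtained by inserting zeros in $\mathbf b$, such that acceptance of structures on $\{1,\dots,n\}$ is sign-represented by a linear combination of at most $2^{Ln^{b_0}}$ members of $\mathcal F(1;\mathbf w)$.*

*Proof.* Express all nodes in terms of the roots. Let $\theta$ state that $B$ holds, that the input value of each non-root predicate of $\mathcal V$ agrees with its definition, and that no grounding of a root in $\mathcal V$ has a value of probability zero. Let $\omega$ range over the $2^{O(n^{b_0})}$ interpretations of the hidden roots. The left side of (1) has the same sign as
$$\sum_\omega\mathbb P(\omega)\big([\theta\wedge A]_\omega-[\theta\wedge\neg A]_\omega\big),$$
because the roots in $\mathcal V$ contribute a common factor that is positive whenever $\theta$ can hold.

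Both bracketed sentences belong to $\mathrm{SO}(\mathbf b)$. Up to negations, a connective or first-order quantifier grounds to a disjunction of at most $2^L$ terms, and a block of arity $c$ to one of $2^{O(n^c)}$ terms. Atoms become input bits or constants. Induction on $\mathbf b$, padding with disjunctions of one term, gives $\mathbf w$. ∎

The separating class must be chosen before the number of zeros in $\mathbf w$ is known. It is therefore essential that the restriction in the next lemma does not depend on that number.

**Lemma 2.** *Fix a word $\mathbf w$ with at most $\ell$ nonzero letters. There is an integer $C$ such that, for all integers $u\ge n^{1+\max\mathbf w}$ and all $f\in\mathcal F(u;\mathbf w)$, a $u^{-(\ell+2)}$-random restriction gives $\mathrm{DT}(f|_{T,x})\le Cu$ except with probability $2^{-u}$.*

*Proof.* We prove a stronger claim by induction on the length $d$ of $\mathbf w$, taking $\ell$ to be its exact number of nonzero letters.

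*For every integer $\kappa\ge1$ there is $C$ such that the following holds whenever $u\ge Ln^{\max\mathbf w}$ and $p\le1/(Cu^{\ell+1}L^d)$. Apply a $p$-random restriction to at most $2^{\kappa L}$ members of $\mathcal F(u;\mathbf w)$. Except with probability $2^{-u}$, they have a common tree of depth at most $Cu$ at whose leaves each has $\mathrm{DT}\le CL$.*

If $d=0$, the members are DNFs of width $u$. Apply (F1) with $p\le1/(2\gamma u)$ and $r=(\kappa+1)u$.

For the inductive step, perform the restriction in two independent stages. The first uses the probability allowed by the induction hypothesis, whose constant we call $C'$. By enlarging $C$, the probability in the second can be made an arbitrarily small multiple of $1/L$ if the last letter is zero, and of $1/u$ otherwise.

Suppose the last letter is zero. The members have at most $2^{(\kappa+1)L}$ disjuncts altogether. Apply the hypothesis to these with parameter $2u$. Except with probability $2^{-2u}$, we get a tree of depth at most $2C'u$ at whose leaves each member is a DNF of width $C'L$, or the negation of one. In the second stage apply (F1) at every leaf, with $r=(2C'+\kappa+2)u$. The probability that it fails at some leaf is at most $2^{2C'u+\kappa L-r}\le2^{-2u}$.

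Suppose the last letter is nonzero. There are at most $2^{(\kappa+1)u}$ disjuncts. Apply the hypothesis to each one separately, with parameter $(\kappa+3)u$. Except with probability $2^{-2u}$, all have $\mathrm{DT}=O(u)$. Each member is then a DNF of width $O(u)$, or the negation of one. In the second stage apply (F1) with $r=(\kappa+2)u$, which fails with probability at most $2^{-2u}$.

In both cases the total failure probability is at most $2^{-u}$. The lemma follows from the claim, after doubling $C$, because its hypothesis gives $u\ge n\ge CL^d$. ∎

**Wiring.** Our specifications read CNFs from their input. Given predicates $P_1,\dots,P_j$, consider the first-order formula
$$\forall\bar c\,\Big(\mathsf{cl}(\bar z,\bar c)\Rightarrow\bigvee_{i\le j}\exists\bar v\,\big[(\mathsf{pos}_i(\bar z,\bar c,\bar v)\wedge P_i(\bar v))\vee(\mathsf{neg}_i(\bar z,\bar c,\bar v)\wedge\neg P_i(\bar v))\big]\Big). \tag{2}$$
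Suppose $\bar z$ and $\bar c$ have length $e$. Take any $n^e$ CNFs in the groundings of the $P_i$, each with at most $n^e$ clauses. The *wiring predicates* $\mathsf{cl},\mathsf{pos}_i,\mathsf{neg}_i$ can be interpreted so that (2) evaluates the CNF indexed by $\bar z$. For a single CNF we omit $\bar z$, and for DNFs we negate the formula.

Each use of (2) adds fresh wiring predicates to the input vocabulary. In our constructions all input predicates are roots with probability $1/2$. To prove a lower bound, we fix the wiring for each $n$ and vary only one further input predicate $X$.

## 4 Hidden Arity Cannot Be Lowered

We first show that no prescribed sequence of second-order definitions compensates for one unit of hidden arity.

**Theorem 2.** *If $a_0>b_0$, then $\mathrm{BN}(a_0;\varepsilon)\not\subseteq\mathrm{NBN}(b_0;\mathbf b)$ for every $\mathbf b$, even with built-in relations and real probabilities on the right.*

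*Proof.* Let $\ell$ be the length of $\mathbf b$, and set
$$u=n^{1+\max(a_0,\max\mathbf b)},\qquad Q=u^{4(\ell+4)},\qquad M=n^{a_0-1/2},\qquad s=Ln^{b_0}<M.$$
The predicate $X$ stores an $M\times Q$ matrix of bits $x_{ij}$.

Use one hidden root of arity $a_0$ and probability $1/2$. Read $M(1+\log Q)\le n^{a_0}$ of its groundings as column indices $j_1,\dots,j_M$ and bits $z_1,\dots,z_M$. With $z_0=0$, let $B$ state that $z_i=z_{i-1}\oplus x_{i,j_i}$ for all $i$, and let $A$ state that $z_M=1$. Both are CNFs of polynomial size, so (2) gives a fixed specification of profile $(a_0;\varepsilon)$.

Each choice of indices has exactly one extension $z_1,\dots,z_M$ that satisfies $B$. The indices therefore remain independent and uniform after conditioning, and
$$\mathbb P(A=1\mid B=1,\mathbf E)=\frac{1-\prod_i\delta_i}{2},\qquad\text{where }\delta_i=\frac1Q\sum_j(-1)^{x_{ij}}.$$
So the matrix is accepted exactly when $\prod_i\delta_i<0$.

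Suppose the accepted class lies in $\mathrm{NBN}(b_0;\mathbf b)$. Lemma 1 sign-represents this condition by a combination of at most $2^s$ functions in $\mathcal F(1;\mathbf w)$. Apply a $u^{-(\ell+2)}$-random restriction. By Lemma 2, all these functions get $\mathrm{DT}\le Cu$, except with probability $2^{s-u}$. Then apply a $u^{-2}$-random restriction. By (F4), all get $\mathrm{DT}<s$, except with probability $2^s(2Cu)^su^{-2s}=o(1)$.

Together the two restrictions leave each entry free with probability $Q^{-1/4}$. In a given row, the number of free entries has mean $Q^{3/4}$ and variance at most $Q^{3/4}$. The sum of $(-1)^{x_{ij}}$ over the fixed entries has mean zero and variance at most $Q$. By Chebyshev's inequality, the first quantity exceeds the absolute value of the second, except with probability $O(Q^{-1/2})$. Since $M=o(Q^{1/2})$, some restriction has this property in every row and also simplifies every function.

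Replace all free entries of row $i$ by one variable $y_i$. Now $\delta_i$ has sign $(-1)^{y_i}$, so acceptance is the parity of $y_1,\dots,y_M$. It is sign-represented in degree less than $s<M$, contradicting (F3). ∎

## 5 Second-Order Definitions Cannot Be Traded

We now show that the word in a profile is just as rigid.

**Theorem 3.** *If $\mathbf a\not\preceq\mathbf b$, then $\mathrm{BN}(0;\mathbf a)\not\subseteq\mathrm{NBN}(b_0;\mathbf b)$ for every $b_0$, even with built-in relations and real probabilities on the right.*

The proof alternates two gadgets. The first uses one definition of quantifier arity $a$; collapsing it to a variable removes a whole run of layers of smaller arity from a rival specification. The second is first-order; collapsing it removes one layer of any arity.

### 5.1 A Gadget That Needs Arity $a$

Fix $a\ge1$ and a fixed positive power $q$ of $n$. Put
$$m=n^a,\qquad h=n^{a-1/4},\qquad K=n^{a-1/2},\qquad\Delta=8(a+1).$$
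We need a local hash family of the kind introduced by Siegel [2004].

**Lemma 3.** *There are indices $\iota(i,j)\in\{1,\dots,h\}$, for $i\le m$ and $j\le\Delta$, such that for a uniform seed $\sigma\in\mathbb Z_q^h$, any $2K$ of the values $H_\sigma(i)=\sum_j\sigma_{\iota(i,j)}$ are independent and uniform in $\mathbb Z_q$.*

*Proof.* Draw the indices independently and uniformly. Consider $r$ values of $i$, where $1\le r\le2K$. If no index occurs exactly once among their $\Delta r$ draws, then at least half of these draws repeat an earlier one. This has probability at most
$$2^{\Delta r}(2\Delta K/h)^{\Delta r/2}=\big((8\Delta)^{\Delta/2}n^{-a-1}\big)^r.$$
There are at most $n^{ar}$ choices of the $r$ values, so the sum over all choices and all $r$ is less than 1.

Fix indices for which this never happens. In each nonempty set of at most $2K$ values $H_\sigma(i)$, one contains, exactly once, a seed coordinate that the others do not use. That value is uniform given the others, and induction on the size of the set finishes the proof. ∎

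On variables $x_{i,v}$, with $i\le m$ and $v\in\mathbb Z_q$, let $T(\sigma)=\{x_{i,H_\sigma(i)}:i\le m\}$ and define
$$G_{a,q}(x)=\bigvee_\sigma\ \bigwedge_{i\le m}x_{i,H_\sigma(i)}.$$
This is a variant of Andreev's list-recovery function, whose constant-depth complexity was studied by Potukuchi [2019].

A seed takes $h\log q\le n^a$ bits. The inner conjunction is a CNF in $x$ and the seed bits, with one clause for each $i$ and each value of the at most $\Delta$ relevant seed coordinates. Thus one definition of quantifier arity $a$, obtained by prefixing (2) with $\exists R$, evaluates any fixed polynomial number of copies of $G_{a,q}$.

For a Boolean function $g$, let $\mathrm{Mon}_j(g,x)$ be the family of $j$-element sets of variables whose monomials have nonzero coefficient in the multilinear polynomial of $z\mapsto g(x\oplus z)$.

**Lemma 4.** *Let $\mathbf w,\ell,u$ be as in Lemma 2, let $g\in\mathcal F(u;\mathbf w)$, and put $\Lambda=u^{\ell+4}$. For uniform $x$ and every $j\ge1$,*
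$$\Pr\big[|\mathrm{Mon}_j(g,x)|\ge\Lambda^j\big]\le2\,u^{(\ell+2)j}\,2^{-u}.$$

*Proof.* A tree of depth $v$ has at most $2^j\binom vj\le(2v)^j$ monomials of degree $j$. This follows by induction from $f=f_0+z(f_1-f_0)$, where $z$ is the variable at the root. Hence, if $\mathrm{DT}(g|_{T,x})\le Cu$, at most $(2Cu)^j$ members of $\mathrm{Mon}_j(g,x)$ lie in $T$.

Let $p=u^{-(\ell+2)}$, and fix an $x$ with $|\mathrm{Mon}_j(g,x)|\ge\Lambda^j$. Select exactly $\Lambda^j$ members, and let $Z$ count those inside a $p$-random set $T$. Then $Z\le\Lambda^j$ and $\mathbb EZ=(p\Lambda)^j=u^{2j}\ge2(2Cu)^j$. Therefore $Z>(2Cu)^j$ with probability at least $p^j/2$. Averaging over $x$ and applying Lemma 2 gives the bound. ∎

The next lemma is the main step. Following Rossman [2008], we plant a witness and examine the first gate at which dependence on it becomes large; Chukhin [2026] carries out such an argument with monomials. Our additional difficulty is that the family of formulas can be far larger than the set of seeds, so some formulas in it will know the seeds of many gadgets. We let each formula query those gadgets, and show that it needs few queries.

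Suppose the variables are divided into blocks, each the input of one copy of a gadget. A projection *collapses* these copies if it sends each variable of block $\beta$ to a constant or to a new variable $y_\beta$, and turns the copy on that block into $y_\beta$.

**Lemma 5.** *Fix $a\ge1$, $\ell\ge0$, and a fixed power $t\ge n^a$ of $n$. Put $q=nt^{4(\ell+4)}$. Let $\mathbf w$ be a fixed word with at most $\ell$ nonzero letters, all smaller than $a$. Given $n^{O(1)}$ disjoint copies of $G_{a,q}$ and at most $2^t$ functions in $\mathcal F(t;\mathbf w)$ of their variables, some projection collapses the copies and gives every function $\mathrm{DT}\le t^4$.*

*Proof.* Put $u=t^4$ and $\Lambda=u^{\ell+4}$, so that $q=n\Lambda$. Write each given function $f$ as a formula with binary disjunctions and negations, whose inputs are trees of depth at most $t$. This formula has $2^{O(Ln^{a-1})}\le2^K$ nodes, and each node computes a member of $\mathcal F(u;\mathbf w)$.

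*Choosing the background.* A *state* $S$ is a set of at most $2Kt$ blocks, with a seed $\sigma_\beta$ and a bit $y_\beta$ for each of them. Given an assignment $x$, the state fixes each of its blocks to $x$ with the variables in $T(\sigma_\beta)$ overwritten by $y_\beta$. For a node $g$, let $g^S$ be the resulting function of the other blocks.

The number of triples $(f,g,S)$ is at most
$$2^{t+K+O(Kth\log n)}\le2^{t^3}.$$
Choose $x$ uniformly. For each triple, condition on $x$ in the blocks of $S$ and apply Lemma 4 to $g^S$. Except with probability $2^{t^3}\cdot4K\,u^{2K(\ell+2)}2^{-t^4}=o(1)$, we have
$$|\mathrm{Mon}_j(g^S,x)|<\Lambda^j\quad\text{for all }f,g,S\text{ and }1\le j\le2K. \tag{3}$$
Moreover, all copies of $G_{a,q}$ vanish at $x$, except with probability $n^{O(1)}q^h2^{-m}=o(1)$. Fix an $x$ with both properties.

*Candidates.* For each $f$ and $S$, call the following sets *candidates*:

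- the members of $\mathrm{Mon}_j(g^S,x)$, for nodes $g$ of $f$ and $K<j\le2K$;
- the sets listed by (F4), with $j=K$, for $g^S$ where $g$ is an input tree of $f$.

Candidates avoid the blocks of $S$. By (3), and since $2t\le\Lambda$, there are at most $2^K\Lambda^j$ candidates of each size $j$.

We claim that, for any set $T$, if $\deg(f^S|_{T,x})>K$ then $T$ contains a candidate. Take a node $g$ whose restricted degree exceeds $K$ while those of its children do not. If $g$ is an input tree, use (F4). Otherwise $g$ is a binary disjunction, so its restricted degree $j$ satisfies $K<j\le2K$. Replacing $z$ by $x\oplus z$ preserves degree. Hence some member of $\mathrm{Mon}_j(g^S,x)$ lies in $T$, which proves the claim.

*Choosing the seeds.* Give every block an independent uniform seed $\sigma_\beta$, and let $T$ be the union of the sets $T(\sigma_\beta)$ in their respective blocks. Send the variables of $T$ in block $\beta$ to $y_\beta$, and fix all others according to $x$. This projection collapses the copies. Indeed, $y_\beta=1$ supplies a witness, whereas $y_\beta=0$ gives an input below $x$, where the monotone function $G_{a,q}$ vanishes.

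Evaluate the projected $f$ as follows. Start from the empty state. While $\deg(f^S|_{T,x})>K$, choose a candidate inside $T$, query $y_\beta$ for all blocks that it meets, and add these blocks to $S$ with their seeds and answers. Call each iteration a *round*.

For $0\le r\le t$, consider the probability, over the seeds outside $S$, that some choice of candidates and answers produces $r$ rounds starting from $S$. Let $\pi_r$ be its maximum over the states with at most $2K(t-r)$ blocks. Then $\pi_0=1$.

By Lemma 3, a fixed candidate of size $j$ lies in $T$ with probability at most $q^{-j}$. This event depends only on the seeds of the blocks that the candidate meets. Given these seeds, there are at most $2^j$ possible next states, and all remaining seeds are still independent and uniform. A union bound gives
$$\pi_r\le\pi_{r-1}\sum_{j=K}^{2K}2^K\Lambda^jq^{-j}2^j\le\pi_{r-1}\sum_{j\ge K}(4/n)^j\le\pi_{r-1}/4.$$
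So the probability that some $f$ admits $t$ rounds is at most $2^t4^{-t}<1$. Fix seeds for which none does.

Every evaluation now stops after at most $2Kt$ queries. What remains is a Boolean function of degree at most $K$ in the unqueried variables $y_\beta$. By (F2), the total depth is at most $2Kt+2K^4\le t^4$. ∎

### 5.2 A Gadget That Keeps Definitions Apart

For $W=32t$, let $D_t$ be the disjunction of $W^2$ conjunctions, each on its own $W$ variables. The next lemma is a variant of the block switching lemma of Håstad [1986]. We prove it by the decoding method of Kelley [2021]; see also [Lyu, 2022].

**Lemma 6.** *Let $t\ge n$. Given $n^{O(1)}$ disjoint copies of $D_t$ and at most $2^t$ DNFs of width at most $t$ in their variables, some projection collapses the copies and gives every DNF $\mathrm{DT}\le t$.*

*Proof.* Independently in each conjunction, choose one position uniformly and set all others to 1. Leave the chosen position free with probability $1/W$, and otherwise set it to 0. Let $T$ be the set of free variables, and obtain $x$ by filling them with fair bits.

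Condition on $x$. The conjunctions remain independent, and each has at most one free position. If a conjunction is all ones, each position is free with probability $1/W$. If it contains a zero, only that position can be free, and it is free with probability $1/(2W-1)$. Hence, for every set $I$,
$$\Pr[I\subseteq T\mid x]\le W^{-|I|}. \tag{4}$$

Fix a DNF. Its canonical tree under the restriction repeatedly takes the first term not yet falsified and queries all its free variables. It stops when that term is already satisfied or no such term exists. Suppose some path makes exactly $j$ queries, in groups $I_1,I_2,\dots$ coming from successive terms. For each query, record its position in its term, its answer, and whether it ends a group. There are at most $(4t)^j$ possible records.

Decode a record from $x$ as follows. Find the first term satisfied by the current string, read off a group from the recorded positions, overwrite that group with the recorded answers, and repeat.

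With probability $2^{-j}$, the fair bits satisfy the literals on $I_i$ of the $i$th term of the path, for every $i$. In that case the decoder finds exactly those terms. Indeed, at each step the current string extends the partial assignment on the path, which falsifies all earlier terms. The decoder then outputs a $j$-element subset of $T$.

For a fixed record, the output depends only on $x$. By (4), a path with exactly $j$ queries therefore exists with probability at most $2^j(4t)^jW^{-j}=4^{-j}$. Summing over $j>t$ and over the DNFs bounds the probability that some DNF has $\mathrm{DT}>t$ by $2^{-t}$.

A given copy of $D_t$ has no free variable with probability at most $e^{-W}$. So some restriction simplifies all the DNFs and leaves a free variable in every copy. Each copy is then the disjunction of its free variables. Replace these by $y_\beta$. ∎

### 5.3 Combining the Gadgets

*Proof of Theorem 3.* Match the letters of $\mathbf a$ greedily against $\mathbf b$, from the left. Since $\mathbf a\not\preceq\mathbf b$, some letter is the first to remain unmatched; call it $a_k$. This gives a factorization
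$$\mathbf b=\mathbf b^1c_1\,\mathbf b^2c_2\cdots c_{k-1}\,\mathbf b^k,$$
where the $c_i$ are letters and all letters of $\mathbf b^i$ are smaller than $a_i$. Let $\ell$ be the length of $\mathbf b$, and set
$$t_1=n^{1+\max(b_0,\max\mathbf a,\max\mathbf b)},\qquad t_{i+1}=t_i^4,\qquad q_i=nt_i^{4(\ell+4)}.$$
Write $f\circ g$ for $f$ applied to disjoint copies of $g$. Define
$$F_k=\mathrm{MP}_{t_{k+1}+1}\circ G_{a_k,q_k},\qquad F_i=F_{i+1}\circ D_{t_{i+1}}\circ G_{a_i,q_i}\quad(i<k).$$

All sizes are bounded by powers of $n$ whose exponents depend only on $\mathbf a$, $\mathbf b$ and $b_0$. Store the input of $F_1$ in $X$, and evaluate its layers in turn using (2). The layer of copies of $G_{a_i,q_i}$ takes one definition of quantifier arity $a_i$, and the other layers are first-order. Let $A$ be the output, and let $B$ be a nullary root with probability 1. This is a fixed specification of profile $(0;\mathbf a)$.

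Suppose its accepted class lies in $\mathrm{NBN}(b_0;\mathbf b)$. The word given by Lemma 1 factors as $\mathbf w=\mathbf w^1c_1\cdots c_{k-1}\mathbf w^k$, where $\mathbf w^i$ is $\mathbf b^i$ with zeros inserted. We prove the following for $i=1,\dots,k$:

> $(*_i)$ The function $F_i$ is sign-represented by a linear combination of at most $2^{Ln^{b_0}}$ members of $\mathcal F(t_i;\mathbf w^ic_i\cdots\mathbf w^k)$.

Lemma 1 gives $(*_1)$ once the wiring is fixed. Assume $(*_i)$. The layered formulas for these members have at most $2^{t_1}$ subformulas altogether. Apply Lemma 5, with $a=a_i$ and $t=t_i$, to the subformulas at the level $\mathcal F(t_i;\mathbf w^i)$. The copies of $G_{a_i,q_i}$ collapse, and these subformulas get $\mathrm{DT}\le t_{i+1}$.

If $i<k$, every subformula at the next layer, that of $c_i$, is now a DNF of width $t_{i+1}$ or the negation of one. Lemma 6 collapses the copies of $D_{t_{i+1}}$ and gives all these subformulas $\mathrm{DT}\le t_{i+1}$. This proves $(*_{i+1})$.

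If $i=k$, we have sign-represented $\mathrm{MP}_{t_{k+1}+1}$ by a polynomial of degree at most $t_{k+1}$. This contradicts (F3). ∎

Theorem 1 follows. The last construction uses no randomness, so it also classifies fragments of second-order logic.

**Corollary 1.** *The following hold on finite structures, with the vocabulary allowed to vary. The inexpressibility statements hold even with built-in relations.*

1. *Every sentence of $\mathrm{SO}(\mathbf a)$ is equivalent to one of $\mathrm{SO}(\mathbf b)$ if and only if $\mathbf a\preceq\mathbf b$.*
2. *For all $c,\ell\ge1$, some sentence $\exists R\,\psi$, with $R$ of arity $c+1$ and $\psi$ first-order, is equivalent to no sentence with at most $\ell$ nested blocks of second-order quantifiers of arity at most $c$, however first-order quantifiers are interleaved.*

*Proof.* The specification built for Theorem 3 unfolds to a sentence of $\mathrm{SO}(\mathbf a)$, and each sentence of $\mathrm{SO}(\mathbf b)$ defines a class in $\mathrm{NBN}(0;\mathbf b)$. This gives the first claim.

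For the second, let $\mathbf a$ be the single letter $c+1$, let $\mathbf b$ consist of $\ell$ copies of $c$, and let $b_0=0$. In $F_1$, replace $\mathrm{MP}_{t_2+1}$ by the disjunction of $t_2+1$ variables. The first-order existential quantifiers for this disjunction commute with $\exists R$, so the sentence has the required form. An equivalent sentence of $\mathrm{SO}(\mathbf b)$ would ground to a single member of $\mathcal F(1;\mathbf w)$. Lemma 5 would then give a tree of depth $t_2$ for the disjunction of $t_2+1$ variables, which is impossible. ∎

## 6 Conclusion: Can the Vocabulary Be Fixed?

Without arity bounds, one existential second-order definition is as good as any number of them, by Theorem 3 of Cozman and Mauá [2018] and Section 2.3 above. With arity bounds, the hidden arity and the number, arities and order of the definitions all matter, and Theorem 1 says exactly how.

Our separating vocabularies have large arity, depending on both profiles. Removing this dependence would settle an open problem of complexity theory. Fix a nonempty vocabulary $\mathcal V$. Every class of $\mathcal V$-structures in $\mathrm{BN}(0;1)$ is decidable in linear space, by recursive evaluation of the definitions. It therefore reduces to quantified Boolean formulas in polynomial time, with an exponent independent of the class. If $\mathsf{PP}=\mathsf{PSPACE}$, all these classes have PP machines with a common time exponent. The tableau construction that captures PP [Cozman, 2016] uses arities depending only on this exponent and on $\mathcal V$, so it places them all in a single $\mathrm{BN}(b_0;\varepsilon)$. Thus Theorem 1 restricted to $\mathcal V$ would imply $\mathsf{PP}\ne\mathsf{PSPACE}$.

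One comparison remains open here. Theorem 1 orders the nested profiles and the ordinary profiles in the same way, but it does not determine when $\mathrm{NBN}(a_0;\mathbf a)\subseteq\mathrm{BN}(b_0;\mathbf b)$.
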